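# FROM PARTIAL COMPLIANCE TO CONFOUNDED CHAINS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a randomized trial whose assignment acts through a chain of stages, $Z\to X_1\to\cdots\to X_n$. All observed variables are binary, and one unrestricted latent variable confounds all the stages. For $n=2$ this is Pearl's model of partial compliance, with its four testable inequalities. We show that a change of coordinates turns every observed record into a vertex of the $(n+1)$-dimensional cube, and every subject into an edge.

The number of irredundant inequalities is asymptotic to $(2n+2)\,2^{2^{n-1}}$. Nevertheless, the fraction of observed distributions that satisfy them all, measured by volume, tends to $1/e$, and $2^{n+1}$ short inequalities account for almost all rejections. The result extends to every acyclic diagram on binary variables in which the randomized assignment is an ancestor of all the stages and one latent variable confounds them all. The fraction is then $\exp(-2^{-c})+o(1)$, where $c$ is a count read from the diagram.

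Finally, we give sharp bounds on causal effects along the chain. Variables measured after the outcome can shrink these bounds to a point. In the worst case, however, estimating the bounds on the effect of $X_1$ on $X_2$ to within $1/100$ takes $8^{n+o(n)}$ subjects, essentially the cube of the number of cells in the data.

## 1 Introduction

[Pearl 1995a] presents two ways of learning about a confounded effect. One is to measure a mediator that the confounder does not touch. The other is to randomize an assignment $Z$ that reaches the response $Y$ only through the treatment $D$. In analyzing the second, Pearl observes that each subject's effects multiply along the links of the chain $Z\to D\to Y$, and he derives four inequalities by which the chain can be tested.

It is natural to ask what happens when the chain is longer. A drug is assigned, then dispensed, then taken, then reflected in a blood marker, and only then in survival. A randomized job offer affects employment in the first month, which affects employment in the second, and so on. We may believe that each stage acts only on the next, while admitting that the subject's constitution influences them all.

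Such a diagram omits $n(n-1)/2$ arrows, yet implies no conditional independence among the observed variables. One might expect the missing arrows to accumulate until almost every distribution refutes the diagram. One might equally expect the confounder to explain almost anything. Our main purpose is to show that neither happens. With binary variables, the compatible distributions fill a fraction of the whole that tends to $1/e$.

Section 2 reviews the model and the known methods. Section 3 identifies the chain with the hypercube and counts its inequalities. Section 4 states the $1/e$ law and its extension to other diagrams. Section 5 derives sharp bounds on causal effects and determines the cost of estimating them. The longer proofs are in the appendices.

## 2 Instruments and Response Variables: A Review

Let $X_0=Z,X_1,\dots,X_n$ be binary, with $n\ge2$, and put $d=n+1$.

**Definition 2.1** A *trial diagram* $G$ is a directed acyclic graph on $X_0,\dots,X_n$ in which every stage $X_1,\dots,X_n$ is a descendant of $Z$, together with a latent variable $U$, independent of $Z$, that points to every stage. We number the stages in a topological order. The *chain* is the trial diagram whose observed arrows are $X_{i-1}\to X_i$.

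Each stage obeys an equation $X_i=f_i(\mathbf{pa}_i,U)$, where $\mathbf{pa}_i$ are its observed parents. The domain of $U$ is unrestricted, so private disturbances can be absorbed into it. Following [Pearl 1995a, Section 7.3] and [Balke & Pearl 1994], we identify a *subject* with a choice of the response functions $f_i(\cdot,u)$. The distribution of subjects is arbitrary.

The data form a *table*
$$p(z,x)=P(X_1=x_1,\dots,X_n=x_n\mid Z=z), \tag{1}$$
which has $2^d$ *cells* and sums to one in each arm. We write $p(A)$ for the sum over a set $A$ of cells, and $M(G)$ for the set of tables compatible with $G$.

For two stages, $M(G)$ is described by Eq. (31) of [Pearl 1995a], and the sharp bounds are those of [Balke & Pearl 1997]. Later work enlarged the domains of the three variables [Pearl 1995b, Bonet 2001, Kédagni & Mourifié 2020]. [Boushehrian et al. 2026] prove that exponentially many inequalities are needed as the domain of the outcome grows.

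For larger graphs, valid inequalities are given by [Evans 2012] and [Finkelstein & Shpitser 2020]. Complete lists of constraints and bounds can be computed, one graph at a time, by polyhedral enumeration [Sachs et al. 2023, 2026]. Confounded chains also appear in the study of state dependence [Torgovitsky 2019].

The closest work is [Kaido & Ponomarev 2025]. They join two cells when one subject can produce both, and show that for a binary instrument the maximal independent sets of this graph give a complete system of inequalities. We use their graph. Our contribution is to identify it for trial diagrams and to derive Theorems 3.3, 4.1 and 5.2, none of which, to our knowledge, is in the earlier literature.

## 3 Chains and the Hypercube

### 3.1 The switch representation

Consider the two cells that a subject would occupy under the two assignments. If all parents of a stage agree in these cells, so does the stage. This suggests a definition.

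**Definition 3.1** A set $S\subseteq\{0,\dots,n\}$ is *rooted* if it contains $0$ and each of its other members has a parent in $S$. The $d$ prefixes $\{0,\dots,k\}$ are always rooted. The *excess* $c(G)$ is the number of other rooted sets.

The chain has excess zero. Adding the arrow $X_{i-1}\to X_{i+1}$ to it gives excess $n-i$.

A subject's two cells differ exactly on a rooted set. Conversely, any two cells that differ on a rooted set belong to some subject. Indeed, where the parents of a stage differ, its response function can be chosen freely at the two arguments. Where they agree, the two cells demand the same value.

Let $\Gamma(G)$ join two cells when they differ on a rooted set. For a function $q$ on edges, let $\partial q(v)$ be its sum over the edges at $v$. Then $p\in M(G)$ if and only if $p=\partial q$ for some probability distribution $q$ on the edges.

Now record where the sequence switches, using addition modulo 2:
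$$v_i=x_i\oplus x_{i+1}\quad(0\le i<n),\qquad v_n=x_n. \tag{2}$$
This is a linear bijection of $\{0,1\}^d$, and the parity of $v$ is $z$. Flipping $x_0,\dots,x_k$ changes $v_k$ and no other coordinate. Write $N(A)$ for the set of neighbors of $A$. The supply–demand theorem for bipartite graphs now gives the following.

**Theorem 3.2** *In the coordinates (2), $\Gamma(G)$ is the graph on $\{0,1\}^d$ generated by the $d$ unit vectors and $c(G)$ further vectors of odd weight. For the chain it is the cube $Q_d$, and an edge in direction $k$ represents subjects whose last stage to respond to the assignment is $X_k$. A table lies in $M(G)$ if and only if*
$$p(A)\le p(N(A))\quad\text{for every set } A \text{ of even vertices}, \tag{3}$$
*or, equivalently, $p(I)\le1$ for every maximal independent set $I$.*

Direction $0$ represents subjects in whom no stage responds. The two forms of the condition agree because the odd vertices outside $N(A)$ have total weight $1-p(N(A))$.

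Tables concentrated on one cell in each arm show that $M(G)\subseteq M(G')$ exactly when every rooted set of $G$ is rooted in $G'$. In particular, every $M(G)$ contains the model of a chain. The chain also has symmetries that its diagram does not display: every permutation of the switches preserves its model.

### 3.2 Counting the inequalities

Let $F_n$ be the number of facets of the chain's model, other than those of the form $p(v)\ge0$. This is the length of the shortest complete list of linear tests.

Call a set of vertices *linked* if it is nonempty and connected by steps of Hamming length two. Appendix I shows that a maximal independent set gives a facet exactly when its even and odd parts are both linked. Thus $F_2=4$, and Pearl's four inequalities are the four long diagonals of the ordinary cube.

**Theorem 3.3** *For the binary chain, as $n\to\infty$,*
$$F_n=(1+o(1))\,(2n+2)\,2^{2^{n-1}}. \tag{4}$$

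The upper bound is a direct consequence of the theorem of [Kahn & Park 2022] that $Q_d$ has $(1+o(1))\,2d\,2^{2^d/4}$ maximal independent sets. What remains to be proved is that almost none of these sets is redundant.

The proof also describes a typical facet. Apply the instrumental inequality of [Pearl 1995b] with $X_i$ as the treatment and all later stages as the outcome:
$$\sum_{x_{i+1},\dots,x_n}\max_z P(X_i=a,x_{i+1},\dots,x_n\mid z)\le1. \tag{5}$$
For $i=1$, each choice of the maximizing arms selects an independent set. All but a vanishing fraction of the facets arise by moving such a set with a symmetry of the cube and completing it to a maximal independent set.

## 4 How Much Does a Diagram Rule Out?

### 4.1 The $1/e$ law

The number of inequalities says little about their force. Let $\mathrm{vol}(G)$ be the probability that a table lies in $M(G)$ when its two arms are drawn independently and uniformly from the probability simplex.

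The simplest constraints are the *local inequalities*
$$p(v)\le\sum_{u\sim v}p(u), \tag{6}$$
one for each cell. For the chain they read
$$P(x\mid z)\le\sum_{k=0}^nP(x^{(k)}\mid 1-z), \tag{7}$$
where $x^{(k)}$ is $x$ with its first $k$ entries flipped. For $n=2$ these are again Pearl's inequalities.

Up to normalization, the entries of a uniform table are independent exponential variables. One such variable exceeds the sum of $j$ others with probability $2^{-j}$. There are $2^d$ cells, each with $d+c$ neighbors, so we should expect $2^{-c}$ violations of (6), whatever the size of the diagram. Appendix II proves that the number of violations is asymptotically Poisson. It also proves the harder fact that the remaining inequalities, doubly exponential in number for the chain, almost never add a rejection.

**Theorem 4.1** *Uniformly over trial diagrams $G$ with $n$ binary stages and a binary assignment,*
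$$\mathrm{vol}(G)=\exp\!\big(-2^{-c(G)}\big)+o(1)\qquad(n\to\infty). \tag{8}$$
*In particular, the volume of the chain tends to $1/e$. Moreover, the tables that satisfy all local inequalities but lie outside $M(G)$ have volume $o(1)$.*

The possible limits are therefore $e^{-1},e^{-1/2},e^{-1/4},\dots$ and $1$. Adding the single arrow $X_{n-2}\to X_n$ to a long chain raises its volume from $e^{-1}$ to $e^{-1/2}$. Adding $Z\to X_2$ instead raises it to $1$.

The theorem also limits how strongly data can support a diagram. Compare the uniform prior on $M(G)$ with the uniform prior on all tables. The Bayes factor for $G$ is the posterior probability of $M(G)$ under the second prior, divided by $\mathrm{vol}(G)$. It is therefore at most $e+o(1)$, for every trial diagram and every sample size.

### 4.2 Existing tests, and a third arm

The inequalities (5) miss almost all of these rejections. The left side of (5) is at most $\sum_{x:x_i=a}\max_zp(z,x)$. The larger of two standard exponentials has mean $3/2$, so this sum tends to $3/4$. By Chebyshev's inequality the convergence holds simultaneously for all $i$ and $a$. Thus (5) rejects a vanishing fraction of tables, while (7) rejects a fraction tending to $1-1/e$.

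The balance in Theorem 4.1 depends on there being two arms. Suppose that $Z$ takes three values in the chain. A subject's record is determined by $X_1$, so the subject has at most two records, and they differ by flipping a prefix. A subject who shows $x$ in arm $0$ either shows $x$ in another arm, or shows the same $x^{(k)}$ in both other arms. Hence
$$P(x|0)\le P(x|1)+P(x|2)+\sum_{k=1}^n\min\{P(x^{(k)}|1),\,P(x^{(k)}|2)\}. \tag{9}$$

With independent exponential entries, the left side exceeds $\theta=1+1/n$ times the right side with probability
$$(1+\theta)^{-2}(1+\theta/2)^{-n}=\Omega((2/3)^n).$$
We can greedily choose $\Omega(2^n/n^2)$ records whose inequalities involve disjoint cells. With probability tending to one, at least one of them is violated by this margin. Normalization changes the entries by factors $1+o(1/n)$ with probability tending to one, so the violation survives it. We have proved:

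**Proposition 4.2** *With a three-valued assignment and binary stages, the volume of the chain tends to zero.*

### 4.3 Related topics

The constant $1/e$ also occurs when each edge of the cube is kept with probability $1/2$. There, isolated vertices are the only significant obstacle to connectivity and to a perfect matching [Erdős & Spencer 1979, Bollobás 1990]. Theorem 4.1 has the same form, but our randomness lies in real weights on the vertices, and it requires a different proof.

## 5 Causal Effects Along the Chain

### 5.1 Sharp bounds

For $1\le i<j\le n$, let
$$R(X_i\to X_j)=P(X_j=1\mid set(X_i=1))-P(X_j=1\mid set(X_i=0)).$$
Let $T$ be the set of cells with $x_i=x_j$. Consider a subject on an edge $uv$ of direction $k$.

If $k\ge i$, the two arms display both values of $X_i$. The subject's effect is then $1_T(u)+1_T(v)-1$.

If $k<i$, the arms agree from stage $i$ onward, and the response to the other value of $X_i$ is free. The unused values of the response functions can either merge the two trajectories at once or keep them apart through stage $j$. The effect can therefore be $0$ or $1$ if the edge lies inside $T$, and $-1$ or $0$ if it lies outside.

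Let $E_{\rm in}$ and $E_{\rm out}$ be the edges of direction less than $i$ that lie inside and outside $T$. Averaging over subjects gives the following.

**Proposition 5.1** *For a table $p$ compatible with the binary chain, the possible values of $R(X_i\to X_j)$ form the interval with endpoints*
$$R_-(p)=p(T)-1-\max_q q(E_{\rm in}),\qquad R_+(p)=p(T)-1+\max_q q(E_{\rm out}), \tag{10}$$
*where $q$ ranges over nonnegative edge weights with $\partial q=p$.*

These are transportation problems on $(n+1)2^n$ edges, in place of linear programs on $4^n$ response types.

Stages after the outcome can matter greatly. Take $Z\to D\to Y\to W$, and suppose that $D=Y$ is a fair coin independent of $Z$, while $W=Z$. From $(Z,D,Y)$ alone, the sharp bounds on $R(D\to Y)$ are $[0,1]$. With $W$ included, the support contains no edge of direction $0$, and (10) gives $R(D\to Y)=1$. Since the assignment reaches $W$ in every subject, it must pass through every link.

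### 5.2 The cost of sharpness

The Balke–Pearl bounds are maxima and minima of linear forms with small coefficients, so small errors in the table cause small errors in the bounds. Long chains behave differently. The cube contains induced paths through a constant fraction of its vertices, and along such a path a change in a few cells can be amplified exponentially.

Suppose that subjects are sampled independently and assigned by a fair coin. Let $m_n$ be the least sample size at which some estimator finds both sharp bounds on $R(X_1\to X_2)$ to within $1/100$, with probability at least $2/3$, for every compatible table.

**Theorem 5.2** *For the binary chain and the effect $R(X_1\to X_2)$, the Lipschitz constant of $p\mapsto(R_-(p),R_+(p))$ on compatible tables, in the $\ell_1$ norm, is $\Theta(2^n)$. Furthermore,*
$$8^n\,2^{-O(\sqrt n)}\le m_n\le O(8^n). \tag{11}$$

By comparison, $O(2^n)$ subjects suffice to learn the whole table to any fixed $\ell_1$ accuracy. The lower bound applies to every estimator, so the difficulty lies in the sharp bounds themselves. Valid but wider bounds can always be had cheaply by ignoring the later stages.

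## 6 Conclusions

Pearl's four inequalities describe the edges of a three-dimensional cube, and each further binary stage adds a dimension. The resulting model has doubly exponentially many facets, yet it keeps a fraction $1/e$ of all tables in the limit. Its shortest inequalities, (7), do almost all of the rejecting.

The scope of these results should be kept in mind. Theorem 4.1 concerns uniform volume, which need not reflect the tables met in a given application, and its proof gives no useful error bound for small $n$. Theorem 5.2 concerns the worst case. Diagrams with several independent confounders are not treated here.

## Appendix I (Proof of Theorem 3.3)

Throughout the appendices, "whp" means with probability tending to one as $n\to\infty$.

**Which sets give facets.** This part specializes the standard description of edge polytopes [Ohsugi & Hibi 1998]. The incidence vectors of the edges of a bipartite graph on $2^d$ vertices span a space whose dimension is $2^d$ minus the number of components. In particular, the chain's model has full dimension among tables.

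Let $I=A\cup B$ be a maximal independent set, with even part $A$ and odd part $B$. If either part is empty, $p(I)=1$ holds identically. Otherwise $A\cup N(A)$ and $B\cup N(B)$ partition the cube.

The face $p(I)=1$ is generated by the edges meeting $I$. These edges cover every vertex, and none joins the two parts of the partition. The face is a facet exactly when they form two components, that is, when $A$ and $B$ are linked. It is not a facet $p(v)=0$, because every vertex is covered.

Different sets give different facets. The facet determines the two components. Every edge between them has its odd end in $A\cup N(A)$, and this identifies $A$ and $B$.

**Most sets give facets.** We use the family from which Kahn and Park obtain their lower bound. Fix a direction $k$, and write a vertex as $(y,s)$, with $s=v_k$ and $y\in\{0,1\}^n$. Let $Y$ be one of the two parity classes of vectors $y$. Color each $y\in Y$ by an independent fair bit $t(y)$.

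Let $I$ contain every $(y,t(y))$. For $y'\notin Y$, let it also contain $(y',s)$ whenever all neighbors of $y'$ have color $1-s$. Then $I$ is a maximal independent set, and it determines $t$. Points $(y,t(y))$ of opposite colors have opposite parities, and each added point is at distance two from one of them. It therefore suffices to show that both color classes are linked in $Y$.

Join members of $Y$ at Hamming distance two. A walk of at most three steps in this connected graph changes at most six coordinates. Flipping a pair of the other coordinates translates the walk, and different pairs give disjoint translates. The probability that no translate is entirely of a given color is at most $(15/16)^{\binom{n-6}{2}}$. There are $O(2^nn^6)$ such walks, so whp each has a translate of each color.

In that case every vertex has a neighbor of each color. Also, two vertices of one color that are within three steps are connected inside that color. Given any path between two vertices of one color, replace each interior vertex by a neighbor of that color. Consecutive vertices are then within three steps, so the color class is linked.

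There are $2d$ choices of $(k,Y)$, each with $2^{2^{n-1}}$ colorings. It remains to bound the overlaps between these families. Every set in the family $(k,Y)$ meets each edge of the matching $\{(y,0),(y,1)\}$, $y\in Y$. Consider the matching of another family, and recall that a vertex $(y',s)$ with $y'\notin Y$ belongs to our random $I$ with probability $2^{-n}$.

- If the other matching has direction $k$, a given edge of it meets $I$ with probability at most $2^{1-n}$.
- Otherwise each of its edges has exactly one end above $Y$. Choose $n$ edges whose ends lie above distinct members of $Y$. All of them meet $I$ with probability at most $(n+1)2^{-n}$.

Thus whp $I$ belongs to no other family, and $F_n\ge(1-o(1))\,2d\,2^{2^{n-1}}$. The Kahn–Park theorem gives the matching upper bound. For $k=0$, the parity of $y$ is $x_1$, which gives the connection with (5). ∎

## Appendix II (Proof of Theorem 4.1)

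Let $\Gamma$ be any graph on $V=\{0,1\}^d$ generated by the unit vectors and $c$ further vectors of odd weight. Its degree is $\Delta=d+c$.

It suffices to prove both assertions for fixed $c$, with errors depending only on $c$ and $d$. For if $c>c_0$, deleting all but $c_0$ of the further generators shrinks the model. The volume is then at least $\exp(-2^{-c_0})-o(1)$, and we may let $c_0\to\infty$.

From now on, constants may depend on $c$. Two distinct vertices have at most $\kappa=2c+2$ common neighbors, and a ball of fixed radius $j$ has $O(d^j)$ vertices.

The plan is to construct nonnegative edge weights that reproduce the table almost exactly, and then to show that the error is too small to violate (3).

### II.1 Two deterministic lemmas

For a function $\varphi$ on $C\subseteq V$, put
$$\mathcal D_C(\varphi)=E\big[\,|\varphi(x)-\varphi(x+g)|\;1\{x,\,x+g\in C\}\big],$$
where the vertex $x$ and the generator $g$ are uniform and independent.

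**Lemma A** *Suppose that $C\subseteq H$ and that each vertex of $H$ has at most $\Delta/10$ neighbors outside $C$. Then every $\varphi$ on $C$ has an extension to $H$ with $\mathcal D_H(\varphi)\le32\,\mathcal D_C(\varphi)$.*

*Proof.* Take a walk $x_0,\dots,x_j$ in $H$, with $j\le3$ and both ends in $C$. At least half of the generators $g$ put every $x_i+g$ in $C$. For these, $x_0,\,x_0+g,\dots,x_j+g,\,x_j$ is a walk of $j+2$ edges in $C$. If the original walk and $g$ are uniformly random, each of these edges is uniform. Hence
$$E\big[\,|\varphi(x_0)-\varphi(x_j)|\;1\{\text{walk in }H,\ \text{ends in }C\}\big]\le2(j+2)\,\mathcal D_C(\varphi).$$

Define $\varphi$ at each vertex of $H\setminus C$ as its average over the neighbors in $C$. Use $j=2$ for edges with one end in $C$, and $j=3$ for edges with none. The resulting factor is at most $1+2\cdot\frac{10}9\cdot8+(\frac{10}9)^2\cdot10<32$. ∎

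Let $K$ be the operator that averages over neighbors, and put $L=(K^{32}+K^{33})/2$.

**Lemma B** *If $\rho$ has mean zero on $V$, then for every $\varphi$,*
$$|E[\rho\varphi]|\le\big(33\|\rho\|_\infty+\Delta\|L\rho\|_\infty\big)\,\mathcal D_V(\varphi).$$

*Proof.* Since $L$ is symmetric and $L\rho$ has mean zero,
$$E[\rho\varphi]=E[\rho\,(\varphi-L\varphi)]+E[(L\rho)(\varphi-E\varphi)].$$
The triangle inequality along a random walk gives $E|\varphi-K^j\varphi|\le j\,\mathcal D_V(\varphi)$. Changing one coordinate at a time gives $E|\varphi-E\varphi|\le\Delta\,\mathcal D_V(\varphi)$. ∎

We shall also need
$$\max_{x,y}L(x,y)=O(d^{-16}). \tag{12}$$
To count walks of 32 steps with given ends, first fix the steps that use the further generators, in $O(1)$ ways. The other steps are coordinate flips with a prescribed sum. Every coordinate used outside the support of that sum is used at least twice, so there are $O(d^{16})$ walks out of $\Delta^{32}$. A further application of $K$ cannot increase the maximum.

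### II.2 The local inequalities

Let the $w_v$ be independent standard exponentials. Normalizing them within each parity class gives a uniform table $p$. Put $\hat w=2^{d-1}p$. By Chebyshev's inequality and a union bound, whp
$$\hat w_v=w_v\,(1+O(2^{-d/3}))\quad\text{and}\quad w_v\le d\qquad\text{for all }v. \tag{13}$$

One exponential exceeds $\theta$ times the sum of $j$ others with probability $(1+\theta)^{-j}$. The event $E_v=\{w_v>\sum_{u\sim v}w_u\}$ thus has probability $2^{-\Delta}$. It is independent of the family of events at distance greater than two. Adjacent events are disjoint. At distance two, discarding the common neighbors gives $P(E_u\cap E_v)\le4^{-(\Delta-\kappa)}$.

The Chen–Stein bound [Arratia et al. 1989] compares the number of events that occur with a Poisson variable of the same mean. The error is at most a constant times the sum, over pairs within distance two, of $P(E_u)P(E_v)$ and, for $u\ne v$, $P(E_u\cap E_v)$. This sum is $O(d^22^{-d})$. Hence
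$$P(\text{no }E_v\text{ occurs})=\exp(-2^{-c})+o(1).$$

By (13), the probability that normalization changes the status of any local inequality is at most
$$o(1)+2^d\big[(2-\eta)^{-\Delta}-(2+\eta)^{-\Delta}\big]=o(1),\qquad \eta=O(2^{-d/3}).$$
It remains to prove that, outside an event of probability $o(1)$, the local inequalities imply (3).

### II.3 Bad vertices

Put $\delta=1/\ln d$. Call a weight *light* if it is below $\delta$, *heavy* if it is above $1/\delta$, and *medium* otherwise. Define
$$\ell_1(w)=w\,1\{\text{light}\},\qquad \ell_2(w)=w\,1\{\text{medium}\},\qquad \ell_3(w)=\min(w,d^{3/4})\,1\{\text{heavy}\}.$$
Their means satisfy $\mu_1\le\delta^2/2$, $\mu_1+\mu_2=1-o(\delta^4)$ and $\mu_3=o(\delta^4)$.

Call a vertex $v$ *large* if $w_v>d^{3/4}$. Call it *skew* if, for some $j$,
$$\Big|\sum_{u\sim v}\ell_j(w_u)-\Delta\mu_j\Big|>\delta^4\Delta.$$
Call it *bad* if it is large or skew.

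Discarding at most $d^{1/5}$ neighbors changes these centered sums by at most $d^{19/20}=o(\delta^4\Delta)$. Since $0\le\ell_j(w)\le w$, Bernstein's inequality bounds the probability of a remaining deviation of $\delta^4\Delta/2$ by $\exp(-\Omega(\delta^8d))$. So, for large $d$:

$(*)$ After any fixed set of at most $d^{1/5}$ neighbors is discarded, the event that $v$ is skew is contained in an event of probability at most $\exp(-d^{9/10})$ that depends only on the remaining neighbors.

We now establish three properties, each of which holds whp.

**(a)** *Every vertex has at most $\Delta/20$ neighbors whose weights are not medium.*

The probability of failure is at most $2^d2^\Delta(2\delta)^{\Delta/20}=o(1)$.

**(b)** *Every ball of radius two contains at most $2d^{1/4}$ bad vertices.*

For $j=\lceil d^{1/4}\rceil$, the probability that some ball contains $j$ large vertices is at most $2^d\,O(d^2)^j\exp(-jd^{3/4})=o(1)$. For $j=\lceil d^{1/8}\rceil$ prescribed vertices, discard their shared neighbors and apply $(*)$. The resulting events are independent. So the probability that some ball contains $j$ skew vertices is at most $2^d\,O(d^2)^j\exp(-jd^{9/10})=o(1)$.

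Put $h=\lceil2\kappa d^{1/4}\rceil$. By (b), each vertex $x$ has at most $h$ neighbors that are bad or are adjacent to a bad vertex other than $x$.

Call a neighbor of a bad vertex $v$ *private* if it is not bad and has no bad neighbor except $v$. Let $\sigma_v$ be the total weight $w$ of the private neighbors of $v$.

**(c)** *If a bad vertex $v$ has another bad vertex within distance two, then $w_v\le(1-1/d)\,\sigma_v$.*

Fix $v$, another vertex $u$ within distance two, and a candidate set of at most $h$ non-private neighbors of $v$. Remove this set from $N(v)$, along with $u$ and all neighbors of $u$. The probability that $w_v$ exceeds $1-1/d$ times the remaining sum is at most
$$(2-1/d)^{-(\Delta-h-\kappa-1)}=2^{-d}e^{O(h)}.$$

Apply $(*)$ to $u$, discarding $v$ if it is a neighbor. The event that $u$ is bad is then contained in an event of probability at most $2\exp(-d^{3/4})$. That event involves none of the weights just used, so the two probabilities multiply. There are $2^de^{O(h\ln d)}$ choices in all, and $h\ln d=o(d^{3/4})$. This proves (c).

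Suppose now that the local inequalities hold for both $w$ and $\hat w$. If a bad vertex has no other within distance two, all its neighbors are private. Together with (c) and (13), this shows that *the weight of each bad vertex is at most the total weight of its private neighbors*, for both $w$ and $\hat w$.

### II.4 An approximate solution

Let $H$ be the set of vertices that are not bad. Let the *core* $C\subseteq H$ consist of those that have medium weight and no bad neighbor. By (a) and (b), Lemma A applies both to $C\subseteq H$ and to $H\subseteq V$.

Let $s_x$ be the total weight $w$ of the core neighbors of $x$. If $x\in H$, at most $h$ of its medium neighbors lie outside the core. Since $x$ is not skew,
$$s_x=\Delta\,(\mu_2+O(\delta^4)). \tag{14}$$

For a target $a\in\{w,\hat w\}$, define edge weights $q^a$ as follows. The sets $H$ and $C$ and the sums $\sigma_v$ and $s_x$ are always computed from $w$.

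1. Each bad $v$ puts $a_vw_u/\sigma_v$ on the edge to each private neighbor $u$. For $x\in H$, let $a'_x$ be $a_x$ minus the amount so placed on an edge at $x$.
2. Each $x\in H\setminus C$ puts $a'_xw_u/s_x$ on the edge to each core neighbor $u$.
3. Each edge $uv$ inside the core receives $w_uw_v/\Delta$.

All other edges receive zero. The neighbors of a vertex share one normalizing factor, so the conclusion of II.3 gives $0\le a'_x\le a_x$. Thus $q^a\ge0$. Moreover $\partial q^a=a$ outside the core, and every core edge carries at least $\delta^2/\Delta$.

Let $r=w-\partial q^w$. At a core vertex $u$,
$$r_u=w_u\Big(1-\frac{s_u}\Delta-\sum_{x\sim u,\ x\notin C}\frac{w'_x}{s_x}\Big).$$
No neighbor of $u$ is bad, and $u$ is not skew. The neighbors outside the core consist of:

- the light ones, of total weight $\Delta(\mu_1+O(\delta^4))$;
- the heavy ones, of total weight $O(\delta^4\Delta)$;
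- at most $h$ medium ones.

Also $w'_x\ne w_x$ for at most $h$ of them. Hence $\sum w'_x=\Delta(\mu_1+O(\delta^4))$. By (14),
$$r_u=w_u\big(1-\mu_2-\mu_1/\mu_2+O(\delta^4)\big)=w_u\,O(\delta^4)=O(\delta^3). \tag{15}$$
Here we used $1-\mu_2=\mu_1+o(\delta^4)$ and $\mu_1=O(\delta^2)$.

Next we show that the errors cancel on average. Let $\chi$ equal $1$ on even vertices and $-1$ on odd ones. The three rules defining $q^w$ make sense for every configuration of positive weights, whether or not the properties above hold. Let $\bar r_u$ be $r_u$ truncated to $[-1,1]$ when $u\in C$, and zero otherwise.

This variable depends only on the weights within distance five of $u$. By translation invariance, its expectation does not depend on $u$. Since $L\chi=0$, the variable $L(\chi\bar r)(x)$ has mean zero.

Changing one weight $w_y$ changes $L(\chi\bar r)(x)$ by at most
$$b_y=2\sum_{u:\ \mathrm{dist}(u,y)\le5}L(x,u).$$
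By (12), $\max_yb_y=O(d^{-11})$, while $\sum_yb_y=O(d^5)$. So $\sum_yb_y^2=O(d^{-6})$. The bounded differences inequality [McDiarmid 1989] gives
$$P\big(|L(\chi\bar r)(x)|>d^{-2}\big)\le2\exp\Big(-2d^{-4}\Big/\sum_yb_y^2\Big)=\exp(-\Omega(d^2)).$$
Thus whp $\|L(\chi\bar r)\|_\infty\le d^{-2}$. When (15) holds, $\bar r=r$.

Finally, put $q=q^{\hat w}$ and $\rho=\chi\,(\hat w-\partial q)$. Rules 1 and 2 are linear in the target, with coefficients of absolute value at most one. So (13) gives $\|\rho-\chi r\|_\infty=O(d^32^{-d/3})$. Consequently,
$$\|\rho\|_\infty=O(\delta^3),\qquad\|L\rho\|_\infty=O(d^{-2}). \tag{16}$$
The function $\rho$ vanishes outside the core. It has mean zero, because both $\hat w$ and $\partial q$ have equal totals on the two parity classes.

### II.5 Verification of Eq. (3)

Let $A$ be any set of even vertices. Put $S=A\cup N(A)$, and let $\beta$ be the number of core edges with exactly one end in $S$. Then $\mathcal D_C(1_S)=2\beta/(2^d\Delta)$.

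Restrict $1_S$ to $C$ and extend it by Lemma A, first to $H$ and then to $V$. Since $\rho$ vanishes outside $C$, Lemma B and (16) give
$$\Big|\sum_{v\in S}\rho(v)\Big|=O(\delta^3)\,\beta/\Delta.$$

In the sum $\sum_{v\in S}\chi(v)\,\partial q(v)$, the edges inside $S$ cancel. Every edge leaving $S$ has its odd end in $S$, and so contributes $-q(e)\le0$. The sum is therefore at most $-\delta^2\beta/\Delta$. Adding the two estimates,
$$\hat w(A)-\hat w(N(A))\le\big(O(\delta^3)-\delta^2\big)\,\beta/\Delta\le0$$
for large $d$, simultaneously for all $A$. This is (3). ∎

## Appendix III (Proof of Theorem 5.2)

**Upper bounds.** Let $p$ and $p'$ be compatible tables. Let $q$ attain one of the maxima in (10) for $p$, and let $q'\ge0$ satisfy $\partial q'=p'$.

Orient all edges from even to odd and regard $q'-q$ as a signed flow. Decompose it into cycles and simple paths that follow its sign on every edge. The paths have total value $\|p-p'\|_1/2$, and each has fewer than $2^d$ edges.

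Add only the paths to $q$. The result lies between $q$ and $q'$ on every edge, so it is nonnegative. It represents $p'$, and it is within $2^{d-1}\|p-p'\|_1$ of $q$. By symmetry, both bounds are $O(2^n)$-Lipschitz.

From $m$ subjects, twice the vector of cell frequencies has expected $\ell_1$ error at most $2\sqrt{2^d/m}$. Replacing it by a nearest compatible table at most doubles the error. The bounds computed from that table have expected error $O(\sqrt{8^n/m})$, so $m_n=O(8^n)$.

**A family of tables.** The cube $Q_s$ contains an induced path with $\Omega(2^s)$ vertices [Abbott & Katchalski 1988]. Set $v_1=0$, so that $X_1=X_2$ in every cell used. Take an induced path with four vertices in the coordinates $v_2,v_3,v_4$, and a long induced path in the coordinates $v_5,\dots,v_n$. Together with $v_0$, these give an induced grid
$$\{(i,j,h):0\le i\le5J,\ 0\le j\le3,\ h=v_0\in\{0,1\}\},$$
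where $J$ is even, $J=\Theta(2^n)$ and $J\le2^n$. We call $i$ the row and $j$ the column. Select three kinds of edges.

- The *spine* runs from $(0,0,0)$ up to $(5J,0,0)$, across to $(5J,3,0)$, and down column 3 to $(0,3,0)$. On the way down it changes $h$ once in each of the $J$ rows $2J,2J+3,\dots,5J-3$. It has $11J+3$ edges.
- For $0\le l<J$, *rung* $l$ is the path from $(2l,0,0)$ across to $(2l,3,0)$.
- For $0\le l<J$, *spare edge* $l$ joins $(2l+1,1,1)$ to $(2l+1,2,1)$.

The grid has no other edges among the selected vertices. Given $\theta\in[-1,1]^J$, put weight $2$ on each spine edge. Put weights $0,\,2,\,-\theta_l$ on rung $l$, starting from column 0, and put $2+\theta_l$ on spare edge $l$. These signed weights $q_\theta$ have total $F=26J+6$, and $p_\theta=\partial q_\theta/F$ is a table.

A nonnegative representation of $Fp_\theta$ can use only the selected edges. It therefore differs from $q_\theta$ by adding $\pm t_l$ alternately around each of the $J$ cycles formed by rung $l$ and the spine above it. Rung $l$ then carries
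$$t_l,\qquad2-t_l,\qquad t_l-\theta_l.$$
Nonnegativity forces $t_l\ge\theta_l^+=\max(\theta_l,0)$. If $\sum_l\theta_l^+\le2$, the choice $t_l=\theta_l^+$ makes all edges nonnegative.

Going up column 3 from rung $l$, the first edge receives $-t_l$. The first change of $h$ is preceded by an even number of edges, and later changes occur every fourth edge. So each of the $J$ edges of direction 0 carries $2-\sum_lt_l$. Since $p_\theta(T)=2$, Eq. (10) gives
$$R_-(p_\theta)=1-\frac JF\Big(2-\sum_l\theta_l^+\Big)\qquad\text{whenever }\sum_l\theta_l^+\le2. \tag{17}$$

Changing one $\theta_l$ from $0$ to $1$, with the others zero, moves the table by $4/F$ and the bound by $J/F$. The Lipschitz constant is therefore $\Omega(2^n)$.

**The sample size.** We use two priors with matching moments, a method due to [Lepski et al. 1999] and [Cai & Low 2011]. Put $k=\lceil\sqrt n\,\rceil$, and draw independently
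$$\theta_l=\frac{2^k}J\,(1-B_l),$$
where $B_l$ is binomial with parameters $k+1$ and $1/2$. Condition $B_l$ to be even under the first prior and odd under the second. The moments of $\theta_l$ agree through order $k$, because a difference of order $k+1$ annihilates polynomials of degree at most $k$. Also $|\theta_l|\le\tau=k2^k/J=o(1)$.

Under the second prior, $\sum\theta_l^+=0$. Under the first, $P(B_l=0)=2^{-k}$, so this sum has mean one and variance at most $2^k/J=o(1)$. Thus whp the table is compatible under either prior. By (17), the two values of $R_-$ differ by $1/26+o(1)$, which exceeds $2/100$.

We show that the priors cannot be distinguished from
$$m=\big\lfloor J^3/(2k^216^k)\big\rfloor=8^n\,2^{-O(\sqrt n)}$$
subjects. The parameter $\theta_l$ affects four cells, lowering two and raising two. Their total probability does not depend on $\theta$ and is less than $1/J$. The numbers $m_l$ of subjects in these groups therefore have the same joint law under both priors. Since $m\ge J^2$ for large $n$, a Chernoff bound shows that whp every $m_l\le2m/J$.

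Condition on the group to which each subject belongs. The groups are then independent, and subjects outside them carry no information. In group $l$, the likelihood ratio against $\theta_l=0$ is
$$\prod_{s=1}^{m_l}\big(1+\theta_l\,g(V_s)\big)=\sum_j\theta_l^{\,j}e_j.$$
Here the $V_s$ are the observed cells, $|g|\le1$, and $g$ has mean zero when $\theta_l=0$. The coefficient $e_j$ is the elementary symmetric polynomial of degree $j$ in the $g(V_s)$. When $\theta_l=0$ its terms are orthogonal, so $E|e_j|\le m_l^{j/2}$.

The terms with $j\le k$ agree under the two priors, and our choice of $m$ gives $\tau\sqrt{m_l}\le2^{-k}$. The total variation distance within one group is therefore at most
$$\sum_{j>k}(\tau\sqrt{m_l})^j\le2\cdot2^{-k(k+1)}.$$
Summing over the $J\le2^n\le2^{k^2}$ groups gives $o(1)$.

An estimator meeting the definition of $m_n$ with these $m$ subjects would distinguish the priors with error at most $1/3+o(1)$ under each. That is impossible, and discarding observations rules out smaller samples as well. Hence $m_n>m$ for large $n$, which proves (11). ∎
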